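\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cG}{\mathcal{G}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inter}{int}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{The Tropical Limit of Sigmoidal Perceptrons:\\ Which Shapes One Hidden Layer Draws at Fixed Width}
\author{Claude}
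\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Universal Approximation Theorem lets a sigmoidal network with one hidden layer approximate any decision region, provided that its width grows with the accuracy. We determine, in every dimension, exactly which regions can be approximated arbitrarily well by logistic networks of \emph{fixed} width, with no restriction on the weights. The answer is tropical: a degenerating network cuts space into finitely many polyhedral cells and has an analytic limit of explicit form on each of them. A semialgebraic region can be drawn at fixed width if and only if it is computed by a linear decision tree with one polynomial inequality at each leaf. In particular, a tree with $M$ constant leaves needs at most $M-1$ neurons, and a union of $R$ balls in $\R^d$ needs at most $(d+2)R-1$, whatever the accuracy. By contrast, a solid with a nonplanar crease needs unbounded width, although two hidden layers of fixed width draw every semialgebraic set. The construction also draws a region with $C^s$ boundary to accuracy $\varepsilon$ with $O(\varepsilon^{-(d-1)/s})$ neurons, which is optimal up to a logarithm.
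\end{abstract}

\section{Introduction}

A multi-layer perceptron (MLP) used as a binary classifier matters only through the set on which its output is positive. It is therefore natural to ask which shapes a given architecture can draw, and how its weights can be read off from the shape.

The classical answer is the Universal Approximation Theorem (UAT) of Cybenko \cite{Cybenko}. With $\sigma(t)=(1+e^{-t})^{-1}$, the finite sums
\begin{equation}\label{eq:net}
G(x)=c+\sum_{j=1}^N\alpha_j\,\sigma(\ell_j(x)),\qquad \ell_j(x)=w_j\cdot x+\theta_j,\quad x\in\R^d,
\end{equation}
are dense in the continuous functions on a compact set. The theorem lets $N$ tend to infinity and does not say what a fixed number of neurons can do.

For ReLU networks, tropical geometry supplies such a description: the output is a difference of two tropical polynomials, and the decision region is polyhedral \cite{ZNL,BLM}. Chu and Kuo \cite{ChuKuo} proposed to carry this way of designing boundaries over to the format \eqref{eq:net}. They draw a convex set with one steep gate for each facet of an approximating polytope, and they draw a general set by covering it with balls. For unions their construction uses a second hidden layer, and at accuracy $\varepsilon$ each ball costs on the order of $\varepsilon^{-(d-1)/2}$ gates. Tropical geometry serves there as an analogy.

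In this work we show that the networks \eqref{eq:net} have a tropical geometry of their own, and we use it to classify all limits of their decision regions at fixed width. The constructive half uses the exponential tails of the sigmoid in place of its jump. It removes both the second layer and the dependence on $\varepsilon$ for polyhedral sets and unions of balls. The converse half shows that every sequence of networks of bounded width has a subsequence with a piecewise analytic limit over a finite hyperplane arrangement. Together they give a necessary and sufficient condition for an arbitrary measurable set (Theorem~\ref{thm:classification}). For a semialgebraic set, the condition is that finitely many hyperplanes cut it into pieces, each given by one polynomial inequality (Theorem~\ref{thm:semialg}).

\paragraph{Related work.}
For hard threshold units, one hidden layer does not suffice for all polygons; see Gibson \cite{Gibson} and Brightwell, Kenyon and Paugam-Moisy \cite{BKP}. Two hidden layers represent every piecewise constant function \cite{KCB}, and the standard conversion of a decision tree also uses two \cite{Sethi}. For sigmoids, the set of \emph{functions} of a given width is not closed. Its limits were studied by Gori, Scarselli and Tsoi \cite{GST} and by Petersen, Raslan and Voigtlaender \cite{PRV}. Limits of functions do not determine limits of decision regions, because a network can have very different orders of magnitude in different parts of its domain. Lezeau and Lotz \cite{LL} bound the size of neighbourhoods of sigmoidal decision boundaries. For $C^s$ boundaries, approximating a defining function as in Mhaskar \cite{Mhaskar} costs $O(\varepsilon^{-d/s})$ neurons, while the exponent $(d-1)/s$ was obtained with deep ReLU networks in \cite{PV}.

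Several of our tools are borrowed. Replacing a maximum by a sum of exponentials is Maslov dequantization, the basis of Viro's patchworking \cite{Viro}. It is used for log-sum-exp networks in \cite{CGP}, and related simulations occur in Boolean circuit complexity \cite{HP}. Obtaining polynomials and exponentials as limits of sigmoids is classical \cite{Leshno,Mhaskar,GST}. We distinguish neurons by their complex poles, as Fefferman does \cite{Fefferman}, and we use elementary bounds on Schur polynomials found in \cite{KT}. The main new step concerns cancellation. Each sigmoid tail is an infinite series of exponentials, and the series of different neurons can cancel each other. We prove that finitely many terms always decide the sign (Lemma~\ref{lem:bands}).

Section~\ref{sec:uat} defines approximation at fixed width, and Section~\ref{sec:trop} connects it with tropical rational functions. Section~\ref{sec:balls} treats unions of balls, and Section~\ref{sec:trees} treats decision trees. Section~\ref{sec:general} proves the classification, which Section~\ref{sec:semialg} specializes to semialgebraic sets. Section~\ref{sec:complexity} examines how sharp the width bounds are, and Section~\ref{sec:conclusion} concludes.

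\section{Universal Approximation at Fixed Width}\label{sec:uat}

Throughout, the window $K\subset\R^d$ is compact and convex with nonempty interior. A \emph{network of width $N$} is a function of the form \eqref{eq:net}, with arbitrary real parameters. Its decision region is $\Omega(G)=\{x\in K:G(x)>0\}$. We write $|\cdot|$ for the Lebesgue measure of a set.

\begin{definition}[Limit width]
The \emph{limit width} $\omega(C)$ of a measurable set $C\subset K$ is the least $N$ for which there are networks $G_n$ of width $N$ with $|\Omega(G_n)\triangle C|\to0$. If there is no such $N$, then $\omega(C)=\infty$.
\end{definition}

Convergence in measure is a weak requirement, which makes impossibility results stronger. Our main constructions achieve more.

\begin{definition}[Uniform drawing]
Let $C^+$ be the set of points with a neighbourhood in $K$ that is contained in $C$ up to a null set, and let $C^-=(K\setminus C)^+$. Width $N$ \emph{draws $C$ uniformly} if $K\setminus(C^+\cup C^-)$ is null and, for all compact $X^\pm\subset C^\pm$, some network of width $N$ satisfies $\pm G>0$ on $X^\pm$.
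\end{definition}

Uniform drawing implies $\omega(C)\le N$. Suppose also that $C$ is nonempty and is the closure of its interior. Then for every $\varepsilon>0$ one can classify correctly all points at distance at least $\varepsilon$ from $\partial C$. By including an $\varepsilon$-net of $\inter C$ in $X^+$, one also obtains the Hausdorff bound $d_{\mathrm H}(\Omega(G),C)\le\varepsilon$ required in \cite{ChuKuo}.

The following classes will describe the limits.

\begin{definition}[Limit functions]
The space $\cE$ of \emph{exponential polynomials} consists of the finite sums of functions $p(x)e^{\lambda\cdot x}$, with $p$ a real polynomial and $\lambda\in\R^d$. The space $\cS$ is spanned by $\cE$ and the functions
\[
p(x)\,\sigma^{(k)}(\ell(x)),\qquad k\ge0,\quad \deg p\le k,\quad \ell\text{ affine and nonconstant}.
\]
A \emph{step network} is a finite sum $c+\sum_j\alpha_j\1\{\ell_j>0\}$.
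\end{definition}

Elements of $\cS$ are real analytic on $\R^d$, so a nonzero one vanishes only on a null set.

\begin{definition}[Piecewise regions]
The \emph{cells} of a finite hyperplane arrangement are the components of its complement. A set $C\subset K$ is \emph{piecewise exponential} if there is an arrangement such that, for each cell $U$, the set $C$ agrees almost everywhere on $U\cap K$ with $\{f_U>0\}$ for some $f_U\in\cE$. It is \emph{piecewise polynomial} if the $f_U$ can be taken to be polynomials. A \emph{slab} is a set $\{|h|<1\}$ with $h$ affine and nonconstant.
\end{definition}

\section{Tropical Geometry of Sigmoid Tails}\label{sec:trop}

\begin{definition}[Rank]
A function on $\R^d$ has \emph{rank at most $r$} if it is a locally uniform limit of exponential sums $\sum_{i=1}^r\gamma_ie^{\lambda_i\cdot x}$ with real parameters.
\end{definition}

Rank is subadditive. It does not increase under multiplication by the exponential of an affine function, under an affine substitution, or under averaging over a bounded set of translates.

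\begin{lemma}\label{lem:rank}
\leavevmode
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item A function $f$ of rank at most $r$ is a uniform limit on $K$ of networks of width $r$. If $\pm f>0$ on compact sets $X^\pm$, then the same inequalities hold for some exponential sum with $r$ terms and for some network of width $r-1$.
\item A polynomial of degree at most $k$ has rank at most $\binom{d+k}{d}$. The sum of an affine function and a multiple of $|x|^2$ has rank at most $d+2$.
\item Every element of $\cE$ has finite rank. Every element of $\cS$ is a uniform limit on $K$ of networks of fixed width.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $e^{T}\sigma(\ell-T)\to e^{\ell}$ locally uniformly as $T\to\infty$, which gives the first claim. Strict inequalities on compact sets survive approximation. Dividing an exponential sum by one of its exponentials preserves its sign and turns one term into the output bias.

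(b) Substitute $(e^{\delta x_i}-1)/\delta$ for each $x_i$ and let $\delta\to0$. Only the exponentials $e^{\delta\beta\cdot x}$ with multi-index $|\beta|\le k$ occur. For the second claim take the vertices $v_0,\dots,v_d$ of a regular simplex with $\sum v_i=0$ and $\sum v_iv_i^{\top}=2I$. Then
\[
\delta^{-2}\sum_{i=0}^d(e^{\delta v_i\cdot x}-1)\to|x|^2,\qquad \delta^{-1}(e^{\delta v_i\cdot x}-1)\to v_i\cdot x .
\]
These expressions use the same $d+1$ exponentials and a constant, and the $v_i$ span $\R^d$.

(c) The first claim follows from (b). Polynomials of degree at most $k$ are spanned by the powers $a^k$ of affine functions $a$. The function $a^k\sigma^{(k)}(\ell)$ is the $k$-th derivative of $t\mapsto\sigma(\ell+ta)$ at $0$, so it is a limit of finite differences with $k+1$ neurons.
\end{proof}

\begin{proposition}[Tropical rational classifiers]\label{prop:tropical}
Let $T_1=\max_i a_i$ and $T_2=\max_j b_j$ be tropical polynomials, that is, maxima of affine functions, with $m$ terms in total. Then $\omega(K\cap\{T_1>T_2\})\le m-1$.
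\end{proposition}

\begin{proof}
Fix $\eta>0$. For large $\kappa$, the sum $\sum_ie^{\kappa a_i}-\sum_je^{\kappa(b_j+\eta)}$ is positive on $K\cap\{T_1\ge T_2+2\eta\}$ and negative on $K\cap\{T_1\le T_2\}$. Apply Lemma~\ref{lem:rank}(a) and let $\eta\to0$.
\end{proof}

\section{A Warm-Up: Unions of Balls}\label{sec:balls}

The exponentials in Proposition~\ref{prop:tropical} can carry nonconstant coefficients. The tropical part then selects a cell, and the coefficient draws a curved boundary inside it. For balls the cells are those of the power diagram \cite{Aurenhammer}.

\begin{theorem}\label{thm:balls}
Width $(d+2)R-1$ draws uniformly every union $C\subset K$ of $R$ closed balls. A single ball in $\inter K$ has limit width exactly $d+1$.
\end{theorem}

\begin{proof}
Let the balls have centres $c_j$ and radii $r_j>0$, and let $X^-\subset K\setminus C$ be compact. Choose $\eta>0$ so small that all the functions $f_j=r_j^2+\eta-|x-c_j|^2$ are negative on $X^-$. Put
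\[
F(x)=\sum_{j=1}^R f_j(x)\,e^{\kappa(f_j(x)+|x|^2)} .
\]
The exponents are affine, so $F$ has rank at most $(d+2)R$. It is negative on $X^-$. On $C$ some $f_j$ is at least $\eta$. Since $te^{\kappa t}\ge-1/\kappa$ for all $t$, we get $e^{-\kappa|x|^2}F\ge\eta-R/\kappa>0$ on $C$ when $\kappa>R/\eta$. Lemma~\ref{lem:rank}(a) gives the first claim.

If $N\le d$, the inequalities $\alpha_jw_j\cdot v\ge0$ have a common unit solution $v$, and $G$ is nondecreasing in that direction. Passing to a subsequence, any limit $C$ of such decision regions has a unit vector $v$ with $(C+tv)\cap K\subset C$ up to a null set for every $t>0$. This fails for a ball in $\inter K$.
\end{proof}

\section{Polyhedral Regions and Decision Trees}\label{sec:trees}

\begin{definition}[Linear decision tree]
Take a finite binary tree with a nonconstant affine function $h_v$ at each internal node $v$, whose children are denoted $v+$ and $v-$. Put $Q_{\rm root}=K$ and $Q_{v\pm}=Q_v\cap\{\pm h_v\ge0\}$. After deleting redundant splits, all $Q_v$ have nonempty interior. Each leaf $t$ carries a nonzero function $f_t\in\cE$. The tree computes the set $C=\bigcup_t(Q_t\cap\{f_t>0\})$.
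\end{definition}

Splitting successively along the hyperplanes of an arrangement shows that, up to null sets, these trees compute exactly the piecewise exponential sets.

\begin{theorem}[One hidden layer for decision trees]\label{thm:tree}
If $f_t$ has rank at most $r_t$ for each leaf $t$, then width $\sum_tr_t-1$ draws the set computed by the tree uniformly.
\end{theorem}

\begin{proof}
The set $C^+\cup C^-$ contains every point of $\inter Q_t$ where $f_t\ne0$, so it has full measure. Fix compact sets $X^\pm\subset C^\pm$ and put $X=X^+\cup X^-$. Call a function $F$ \emph{correct} at $x\in X^\pm$ if $\pm F(x)>0$.

\textbf{Step 1.} For a leaf $t$, define
\[
F_t(x)=\frac1{|Q_t|}\int_{Q_t}f_t\big((1-\delta)x+\delta y\big)\,dy .
\]
This function has rank at most $r_t$. If $x\in X^\pm\cap Q_t$, the arguments of $f_t$ fill a subset of $Q_t$ of positive measure, within distance $\delta\operatorname{diam}K$ of $x$. By compactness of $X^\pm$, one small $\delta>0$ ensures that $\pm f_t>0$ almost everywhere on all these subsets. Hence $F_t$ is correct on $X\cap Q_t$.

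\textbf{Step 2.} Suppose $F_{v+}$ and $F_{v-}$ are correct on $X\cap Q_{v+}$ and $X\cap Q_{v-}$ respectively. Put
\[
F_v=e^{\kappa_vh_v}F_{v+}+F_{v-}.
\]
By continuity and compactness there is $\eta>0$ such that, within $X\cap Q_v$, the function $F_{v+}$ is correct where $h_v\ge-\eta$ and $F_{v-}$ is correct where $h_v\le\eta$. Where $|h_v|\le\eta$, both summands are correct. For large $\kappa_v$, the first summand dominates where $h_v\ge\eta$ and the second dominates where $h_v\le-\eta$. So $F_v$ is correct on $X\cap Q_v$.

\textbf{Step 3.} At the root we obtain a function of rank at most $\sum_tr_t$ that is correct on $X$. Apply Lemma~\ref{lem:rank}(a).
\end{proof}

\paragraph{Complexity.}
A tree with $M$ constant leaves needs at most $M-1$ neurons, in any dimension. Thus any union of cells of $n$ hyperplanes has limit width at most $\sum_{i=1}^d\binom ni$. In particular, the decision region of a ReLU network of any depth has finite limit width. A planar polygonal region with $n$ edges has limit width $O(n\log n)$, however many components and holes it has, because $n$ noncrossing segments admit a binary space partition of that size \cite{PY}.

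\section{General Regions: The Tropical Limit}\label{sec:general}

We now analyse an arbitrary sequence of networks of bounded width. Until the end of the proof of Theorem~\ref{thm:limit}, parameters depend on an index $n\to\infty$, which we usually suppress, and we pass to subsequences freely. Convergence \emph{in $C^\infty$} means locally uniform convergence on $\R^d$ of every derivative.

\subsection*{Colliding neurons}

\begin{lemma}\label{lem:cluster}
Let $\varphi$ be $\sigma$ or $\exp$, let $\ell^*$ be a fixed affine function, and let $\delta_1,\dots,\delta_r$ be affine functions tending to $0$. Suppose that $F=\sum_j\alpha_j\varphi(\ell^*+\delta_j)$ is not identically zero for any $n$. Along a subsequence there are $\mu>0$ with
\[
F/\mu\ \longrightarrow\ \sum_{k<r}p_k\,\varphi^{(k)}(\ell^*)\quad\text{in }C^\infty,
\]
where the $p_k$ are polynomials, not all zero, with $\deg p_k\le k$. If the $\delta_j$ are linear, then $p_k$ is homogeneous of degree $k$.
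\end{lemma}

\begin{proof}
Put $M_k=\sum_j\alpha_j\delta_j^k$, and let $\mu$ be the largest absolute value of a coefficient of $M_0,\dots,M_{r-1}$. Work on a compact subset of $\{x\in\mathbb C^d:|\operatorname{Im}\ell^*(x)|<1\}$. There $F=\sum_kM_k\varphi^{(k)}(\ell^*)/k!$ for large $n$, and Cauchy's estimate bounds $\varphi^{(k)}(\ell^*)/k!$ uniformly in $k$.

Let $e_i$ be the elementary symmetric functions of the $\delta_j$. For $k\ge r$ we have $M_k=\sum_{i=1}^r(-1)^{i-1}e_iM_{k-i}$. With $\eta=\sum_{i=1}^r|e_i|\to0$, induction gives $|M_k|\le\eta^{\lfloor k/r\rfloor}\max_{i<r}|M_i|$. Hence $\mu\ne0$, and the terms with $k\ge r$ contribute $o(\mu)$. Let $p_k=\lim M_k/(k!\,\mu)$. The convergence is locally uniform on a complex neighbourhood of $\R^d$, so it holds in $C^\infty$.
\end{proof}

\subsection*{Cancellation between tails}

Where $\ell<0$ we have $\sigma(\ell)=\sum_{k\ge1}(-1)^{k-1}e^{k\ell}$. We cannot keep only the first term: first terms may cancel, and the $k$-th term of one neuron may cancel the $k'$-th term of another. The next lemma controls all late terms by a few prescribed earlier ones.

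\begin{lemma}\label{lem:schur}
Let $u(k)=\sum_{j=1}^r\gamma_jz_j^k$ with $\gamma_j\in\R$ and $0<z_j\le\rho\le1$. For integers $0\le k_1<\dots<k_r<k$,
\[
|u(k)|\le k^{r^2}\rho^{\,k-k_r}\sum_{i=1}^r|u(k_i)| .
\]
\end{lemma}

\begin{proof}
By continuity assume $z_1>\dots>z_r$. Cramer's rule and the determinant formula for Schur polynomials give
\[
u(k)=\sum_{i=1}^r\pm\frac{s_{\lambda^{(i)}}(z)}{s_{\mu}(z)}\,u(k_i).
\]
Here $\mu=(k_r-r+1,\dots,k_2-1,k_1)$, and $\lambda^{(i)}$ is formed in the same way after replacing $k_i$ by $k$ and reordering. Thus $\lambda^{(i)}\ge\mu$ coordinatewise, and their sums differ by $k-k_i$.

The polynomial $s_\lambda$ has nonnegative coefficients, contains $z^\lambda$ with coefficient one, and has all its exponents majorized by $\lambda$. Therefore $z^\lambda\le s_\lambda(z)\le s_\lambda(1,\dots,1)z^\lambda$. Weyl's dimension formula gives $s_{\lambda^{(i)}}(1,\dots,1)\le k^{r^2}$. So the $i$-th ratio is at most $k^{r^2}z^{\lambda^{(i)}-\mu}\le k^{r^2}\rho^{k-k_r}$.
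\end{proof}

Consider $r$ neurons whose gradients $w_j$ stay bounded away from zero. By a diagonal argument, assume that $|kw_j-k'w_{j'}|$ converges in $[0,\infty]$ for all $j,j'$ and all positive integers $k,k'$. Write $(j,k)\sim(j',k')$ if the limit is $0$. An equivalence class $g$ contains at most one pair for each $j$. Its \emph{band} is the finite sum
\[
f_g=\sum_{(j,k)\in g}(-1)^{k-1}\alpha_je^{k\ell_j}.
\]
Choose $(j,k)\in g$, factor out $e^{kw_j\cdot x}$, and apply Lemma~\ref{lem:cluster} with $\varphi=\exp$, $\ell^*=0$ and linear $\delta_j$. Along a subsequence, either $f_g\equiv0$ or
\begin{equation}\label{eq:band}
f_g=e^{a_g}\,(p_g+o(1)),
\end{equation}
where $a_g$ is affine with gradient $kw_j$, the polynomial $p_g$ is fixed and nonzero, and $o(1)$ is meant in $C^\infty$.

\begin{lemma}[Finitely many bands suffice]\label{lem:bands}
Suppose in addition that all $\ell_j\to-\infty$ locally uniformly on an open set $D\subset\R^d$. There is a finite set $\cG$ of classes such that, for every multi-index $\beta$,
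\[
\Big|\partial^\beta\Big(\sum_{j=1}^r\alpha_j\sigma(\ell_j)-\sum_{g\in\cG}f_g\Big)\Big|\ \le\ o(1)\sum_{g\in\cG}|\partial^\beta f_g|,
\]
with $o(1)$ locally uniform on $D$.
\end{lemma}

\begin{proof}
\textbf{Step 1.} Put $j$ and $j'$ in the same \emph{cluster} if $(j,1)\sim(j',1)$. For clusters $c,c'$, write $c'\mid c$ if $(j',m)\sim(j,1)$ for $j\in c$, $j'\in c'$ and a positive integer $m=m(c',c)$. This is a partial order. Define
\[
F_c(k)=\sum_{j\in c}\alpha_je^{k\ell_j},\qquad
H_c(k)=\sum_{c'\mid c}(-1)^{m(c',c)-1}F_{c'}\big(m(c',c)\,k\big).
\]

\textbf{Step 2.} We claim that $H_c(p)$ is a band for every sufficiently large prime $p$. For each $j,j'$ there is at most one rational $q$ with $w_j-qw_{j'}\to0$. Let $p$ be odd and larger than the denominators of all these numbers. If $j\in c$ and $(j,p)\sim(j',k')$, then $k'=qp$, which forces $q$ to be an integer. The class of $(j,p)$ therefore consists exactly of the pairs $(j',m(c',c)p)$ with $j'\in c'$ and $c'\mid c$. Since $p$ is odd, its band is $H_c(p)$.

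Fix $r$ such primes $p_1<\dots<p_r=L$. Let $\cG$ consist of the classes that contain a pair $(j,k)$ with $k\le L$. Every $H_c(p_i)$ is then the band of a class in $\cG$.

\textbf{Step 3.} Fix $x\in D$ and put $\rho=\max_je^{\ell_j(x)}$, which tends to $0$ locally uniformly. As a function of $k$, the number $k^{-|\beta|}\partial^\beta H_c(k)(x)$ is a sum of at most $r$ geometric sequences. Their ratios $e^{m\ell_j(x)}$ lie in $(0,\rho]$. Lemma~\ref{lem:schur} gives
\[
\sum_{k>L}|\partial^\beta H_c(k)|\le\Big(\sum_{k>L}k^{|\beta|+r^2}\rho^{k-L}\Big)\sum_{i=1}^r|\partial^\beta H_c(p_i)|\le o(1)\sum_{g\in\cG}|\partial^\beta f_g| .
\]

\textbf{Step 4.} The difference $H_c(k)-F_c(k)$ is a signed sum of terms $F_{c'}(mk)$ with $c'$ strictly below $c$. By induction along the partial order, the bound of Step~3 also holds for $\sum_{k>L}|\partial^\beta F_c(k)|$. Finally, $\sum_j\alpha_j\sigma(\ell_j)-\sum_{\cG}f_g$ is a signed sum of some of the $F_c(k)$ with $k>L$, each occurring once.
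\end{proof}

\subsection*{Neurons with bounded gradients}

\begin{lemma}\label{lem:poles}
Let $\ell_1,\dots,\ell_m$ be fixed nonconstant affine functions, no two equal up to sign. A finite sum $\sum_{j,k}p_{j,k}\,\sigma^{(k)}(\ell_j)$ with polynomial coefficients belongs to $\cE$ only if all $p_{j,k}$ vanish.
\end{lemma}

\begin{proof}
Suppose some coefficient is nonzero. Among the $j$ that have one, choose $j$ with $|\nabla\ell_j|$ largest, and then the largest $k$ with $p_{j,k}\ne0$. For each odd prime $p$, the function $\sigma^{(k)}(\ell_j)$ has a pole of order $k+1$ along the complex hyperplane $\Pi_p=\{\ell_j=\pi ip\}$.

Another $\sigma(\ell_{j'})$ occurring in the sum has a pole along $\Pi_p$ only if $\ell_{j'}=q\ell_j$ with $qp\in\mathbb Z$. Then $0<|q|<1$, so this happens for at most one prime $p$. Also, $p_{j,k}$ vanishes identically on only finitely many $\Pi_p$. The sum therefore has a pole, whereas elements of $\cE$ are entire.
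\end{proof}

\begin{lemma}\label{lem:slow}
Let $B$ be a sequence of nonzero networks of width $N$ with bounded gradients $w_j$. Along a subsequence there are $\nu>0$ such that $B/\nu\to A$ in $C^\infty$, where $A\in\cS\setminus\{0\}$. If all $w_j\to0$, then $A$ is a polynomial.
\end{lemma}

\begin{proof}
We use induction on $N$; the case $N=0$ is trivial. Constant neurons can be absorbed into the bias, so assume all $w_j\ne0$. Assume also that $w_j\to w_j^*$.

\emph{(i) Some $w_j^*$ is nonzero.} Using $\sigma(t)=1-\sigma(-t)$, arrange that each $\theta_j$ converges in $[-\infty,\infty)$ and that no two nonconstant finite limits of the $\ell_j$ are negatives of each other. Split $B$ into the following parts, discarding those that vanish identically.
\begin{itemize}
\item The bias together with the neurons having $w_j^*=0$. By induction this part, divided by a positive scale, tends to a nonzero polynomial.
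\item For each nonconstant finite limit $\ell^*$, the neurons with $\ell_j\to\ell^*$. Lemma~\ref{lem:cluster} gives a scale and a limit $\sum_kp_k\sigma^{(k)}(\ell^*)$.
\item The bands of the neurons with $w_j^*\ne0$ and $\theta_j\to-\infty$, given by Lemma~\ref{lem:bands} with $D=\R^d$. By \eqref{eq:band}, they have scales $e^{a_g(0)}$ and limits $p_ge^{\lambda_g\cdot x}$, where the $\lambda_g$ are distinct and nonzero. The remainder is negligible in $C^\infty$ relative to the largest of these scales.
\end{itemize}
Let $\nu$ be the largest of all the scales. Along a subsequence, $B/\nu$ tends to a nontrivial linear combination of the listed limits. These are linearly independent, by Lemma~\ref{lem:poles} and the independence of distinct exponentials over the polynomials. Hence $A\ne0$.

\emph{(ii) All $w_j^*$ vanish.} Put $\eta=\max_j|w_j|\to0$ and $\widetilde B(y)=B(y/\eta)$. By (i), $\widetilde B/\widetilde\nu\to\widetilde A$ in $C^\infty$, where $\widetilde A$ is analytic and nonzero. Let $k$ be its order of vanishing at $0$, and let $P$ be the Taylor polynomial of $B$ of degree $k$ at $0$. The largest absolute value $\nu$ of a coefficient of $P$ is at least a positive constant times $\widetilde\nu\eta^k$. By Taylor's theorem, $B-P$ and each of its derivatives are $O(\widetilde\nu\eta^{k+1})$ on compact sets. So along a subsequence $B/\nu$ tends to a nonzero polynomial.
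\end{proof}

\subsection*{The classification}

\begin{theorem}[Tropical limit]\label{thm:limit}
Let $G_n$ be nonzero networks of width $N$. There are a subsequence and a finite hyperplane arrangement with the following properties.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item For each cell $U$ there are affine functions $a_{U,n}$ and $f_U\in\cS\setminus\{0\}$ such that $e^{-a_{U,n}}G_n\to f_U$ locally uniformly on $U$.
\item There are a finite union of slabs $Z$, a function $A\in\cS$ and a step network $S$ such that each $U\cap K$ is contained in $Z$ or disjoint from it. If $\emptyset\ne U\cap K\subset Z$, then $f_U\in\cE$. If $U\cap K$ is disjoint from $Z$, then $\sgn f_U=\sgn(A+S)$ on $U\cap K$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $a$ be any sequence of affine functions with $|\nabla a|\to\infty$. Along a subsequence, $a$ divided by the norm of its coefficients converges to a nonzero affine function. Call the zero set of this limit the \emph{wall} of $a$. It is empty or a hyperplane orthogonal to $\lim\nabla a/|\nabla a|$. Off its wall, $a$ tends locally uniformly to $+\infty$ or $-\infty$.

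\textbf{Step 1.} We may assume that each neuron is \emph{slow}, with $w_j$ bounded, or \emph{fast}, with $|w_j|\to\infty$ and $w_j/|w_j|$ convergent. For a fast neuron let $\chi_j\in\{0,1\}$ be the limit of $\sigma(\ell_j)$ off its wall. Write
\[
G_n=B+S_n+\sum_{j\text{ fast}}\alpha_j\big(\sigma(\ell_j)-\chi_j\big),\qquad
B=\sum_{j\text{ slow}}\alpha_j\big(\sigma(\ell_j)-\sigma(\theta_j)\big).
\]
Here $S_n$ lies in the fixed space $V$ of step networks spanned by $1$ and the $\chi_j$. If $B\equiv0$ along a subsequence, put $\nu=0$ and $A=0$. Otherwise Lemma~\ref{lem:slow} gives $B=\nu(A+o(1))$. In that case $A$ is nonconstant, because $A\ne0$ and $A(0)=0$.

\textbf{Step 2.} Group the fast neurons into families according to the line spanned by $\lim w_j/|w_j|$. The walls of one family are parallel and cut $\R^d$ into finitely many strips, possibly of infinite width. On a strip, each $\sigma(\ell_j)-\chi_j$ equals $\sigma(\ell_j)$ or $-\sigma(-\ell_j)$, with an argument tending to $-\infty$. Apply Lemma~\ref{lem:bands} to each family on each of its strips, and discard the zero bands. On each cell cut out by the walls of all fast neurons, we obtain
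\begin{equation}\label{eq:expansion}
G_n=\nu\,(A+o(1))+s_n+\sum_ge^{a_g}(p_g+o(1))
\end{equation}
locally uniformly. Here $s_n$ is the value of $S_n$ on the cell, and we may assume its sign does not depend on $n$.

Each $\nabla a_g$ tends to infinity along the line of its family. For two bands of different families, $|\nabla a_g-\nabla a_{g'}|\to\infty$. For two bands of the same family in \eqref{eq:expansion}, the difference of the gradients tends to infinity or, along a subsequence, to a nonzero vector.

\textbf{Step 3.} Call the nonzero members of the list $\nu,|s_n|,e^{a_g}$ the \emph{scales} of the cell. Whenever the logarithm of the ratio of two scales has a divergent gradient, add its wall to the arrangement. For the other ratios, arrange that the logarithm has a limit in $[-\infty,\infty]$ at the origin. This adds finitely many walls. On a cell $U$ of the enlarged arrangement, the ratio of any two scales tends locally uniformly to $0$, to $\infty$, or to the exponential of an affine function.

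There is at least one scale, since $G_n$ is analytic and nonzero. Divide \eqref{eq:expansion} by a scale of maximal order on $U$. If it belongs to a band, then $\nu$ and $s_n$ are negligible. The limit is a nonempty sum $\sum c_gp_ge^{\lambda_g\cdot x}$ with $c_g>0$ and distinct $\lambda_g$, which is a nonzero element of $\cE$. Otherwise all bands are negligible. The limit is then $\pm1$, or a positive multiple of the nonconstant function $A$ plus a constant. This proves (a).

\textbf{Step 4.} If $\nu=0$, every $f_U$ lies in $\cE$, and we take a slab $Z\supset K$. Suppose $\nu>0$. For each band, consider the part of its strip where $e^{a_g}/\nu\to\infty$. The wall of $a_g-\log\nu$ is parallel to the strip, so this part meets $K$ in the same set as some slab does. Let $Z$ be the union of these slabs. On a cell meeting $Z\cap K$, the scale $\nu$ is negligible and $f_U\in\cE$. On the other cells meeting $K$,
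\[
G_n/\nu=A+S_n/\nu+o(1).
\]

Let $I$ be the set of cells on which $S_n/\nu$ has a finite limit. The restrictions of elements of $V$ to $I$ form a finite-dimensional space, which contains this limit. Using a linear right inverse of the restriction map, we find $S_n'\in V$ with $S_n'\to0$ such that $S_n/\nu+S_n'$ equals the limit on $I$. Let $S=S_n/\nu+S_n'$ for one large $n$. On cells outside $I$, the value of $S$ has the sign of the infinite limit and exceeds $\max_K|A|$ in absolute value. This proves (b).
\end{proof}

\begin{remark}[Hausdorff limits]\label{rem:hausdorff}
By (a), almost every $x\in K$ has a neighbourhood that, along the subsequence, is eventually inside $\Omega(G_n)$ or eventually disjoint from it. If $\Omega(G_n)$ converges to a compact set $C$ in Hausdorff distance, then $x\in C$ in the first case and $x\notin C$ in the second. Hence $\omega(C)\le N$. All our lower bounds on $\omega$ thus apply to Hausdorff approximation as well.
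\end{remark}

\begin{theorem}[Shapes drawn at fixed width]\label{thm:classification}
A measurable set $C\subset K$ has finite limit width if and only if there are a finite union of slabs $Z$, a piecewise exponential set $P$, a function $A\in\cS$ and a step network $S$ such that, up to a null set,
\begin{equation}\label{eq:normal}
C=(P\cap Z)\ \cup\ \{x\in K\setminus Z:\ A(x)+S(x)>0\}.
\end{equation}
\end{theorem}

\begin{proof}
\emph{(i) Necessity.} Take an approximating sequence of fixed width, replacing any zero network by $-1$. By Theorem~\ref{thm:limit}(a), $C$ agrees almost everywhere with $\{f_U>0\}$ on each $U\cap K$. Part (b) gives \eqref{eq:normal}.

\emph{(ii) Sufficiency.} If $A+S$ vanishes on a set of positive measure, then $A$ is constant. Subtracting a small constant from $S$ then leaves \eqref{eq:normal} unchanged. So assume $A+S\ne0$ almost everywhere.

Fix $\varepsilon>0$. By the proof of Theorem~\ref{thm:tree} and Lemma~\ref{lem:rank}(a), there is a nonzero sum $E=\sum_{i=1}^r\gamma_ie^{\lambda_i\cdot x}$ with $|(K\cap\{E>0\})\triangle P|<\varepsilon$, where $r$ does not depend on $\varepsilon$. We confine $E$ to a slab $\{|h|<1\}$ by means of
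\[
b(t)=\tfrac12\sigma(t)-2\sigma(t+\log2)+\tfrac32\sigma(t+\log3)=\frac{e^t}{(1+e^t)(1+2e^t)(1+3e^t)} .
\]
We have $b(t)\sim e^t$ as $t\to-\infty$, and $0<b(t)\le e^{-2t}$. The network
\[
T_M(x)=e^M\sum_{i=1}^r\gamma_i\big[b(Mh(x)+\lambda_i\cdot x)+b(-Mh(x)+\lambda_i\cdot x)\big]
\]
has width $6r$. Where $h(x)\ne0$, it equals $e^{M(1-|h(x)|)}(E(x)+o(1))$ as $M\to\infty$. Almost everywhere, it therefore tends to infinity with the sign of $E$ inside the slab, and to $0$ outside.

Add these networks over the slabs of $Z$; their signs agree on overlaps. Add also networks of fixed width tending to $A$, given by Lemma~\ref{lem:rank}(c), and steep gates tending almost everywhere to $S$. The sign of the total tends almost everywhere to $\sgn E$ on $Z$ and to $\sgn(A+S)$ off $Z$. For large $M$ its decision region is within measure $2\varepsilon$ of $C$, and its width does not depend on $\varepsilon$.
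\end{proof}

\section{Semialgebraic Regions, in the Plane and Beyond}\label{sec:semialg}

A set is \emph{semialgebraic} if it is a finite Boolean combination of polynomial inequalities. For such sets the transcendental functions in Theorem~\ref{thm:classification} give no extra power.

\begin{theorem}\label{thm:semialg}
A semialgebraic set $C\subset K$ has finite limit width if and only if it is piecewise polynomial. In that case some fixed width draws it uniformly.
\end{theorem}

\begin{proof}
Theorem~\ref{thm:tree} gives sufficiency and the last claim. Suppose $\omega(C)<\infty$, and let $U$ be a nonempty intersection of $\inter K$ with a cell from Theorem~\ref{thm:limit}. Multiplying $f_U$ by factors $1+e^{\ell}$, we obtain a nonzero entire function $F$, real on $\R^d$, with $C=\{F>0\}$ almost everywhere on $U$.

\textbf{Step 1.} The boundary of $C$ lies in the real zero set $Y$ of a nonzero polynomial. Let $q_1,\dots,q_m$ be its distinct real irreducible factors whose real zero sets have dimension $d-1$. They remain irreducible over $\mathbb C$, since a product of two nonproportional conjugate irreducible factors has a real zero set of dimension at most $d-2$. Hence each complex hypersurface $\{q_i=0\}$ has a connected regular locus. Dividing out as often as possible, write
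\[
F=F_0\prod_iq_i^{e_i},
\]
where $F_0$ is entire and does not vanish identically on any of these hypersurfaces.

If $F_0$ vanished on an open piece of the regular real zero set of $q_i$, it would vanish on the complexification of that piece, and so on the whole complex hypersurface. It follows that $Y_0=Y\cap\{F_0=0\}$ has $(d-1)$-dimensional Hausdorff measure zero. In particular, $U\setminus Y_0$ is connected.

\textbf{Step 2.} Near a point of $U\setminus Y$, neither $F$ nor any $q_i$ takes both signs, so $F_0$ does not either. Near a point of $Y\setminus Y_0$, the function $F_0$ is nonzero. Thus near every point of $U\setminus Y_0$ it has one sign almost everywhere. By connectedness this sign is the same throughout. Therefore $C$ agrees almost everywhere on $U$ with $\{\pm\prod_iq_i^{e_i}>0\}$, for one choice of sign.
\end{proof}

In the plane the condition holds whenever the defining curves are nonsingular.

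\begin{corollary}[Planar regions]
Let $q_1,\dots,q_m$ be irreducible real polynomials in two variables, with $\nabla q_i\ne0$ on $\{q_i=0\}$. The intersection of $K$ with any Boolean combination of the sets $\{q_i>0\}$ is drawn uniformly at fixed width.
\end{corollary}

\begin{proof}
We may assume that no two $q_i$ are proportional. At each $x\in K$, choose coordinates in which no curve through $x$ has a vertical tangent there. In a suitable small open rectangle centred at $x$, these curves are graphs over the whole base that meet only at $x$, and no other curve appears. In the left half of the rectangle the graphs are disjoint. There the set is given by the sign of $\pm\prod q_i$, the product being over the graphs across which membership changes. The same holds in the right half. Cover $K$ by finitely many such rectangles, and use the lines through their sides and midlines as the arrangement in Theorem~\ref{thm:tree}.
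\end{proof}

From dimension three on, smooth surfaces already create an obstruction. Call $x\in\inter K$ a \emph{crease point} of $C$ if, near $x$, the set $C$ or its complement agrees almost everywhere with $\{\phi>0,\ \psi>0\}$. Here $\phi$ and $\psi$ are real analytic functions that vanish at $x$ and have independent gradients there.

\begin{corollary}[Creases are flat]\label{cor:crease}
If a measurable set has finite limit width, then its crease points lie in finitely many hyperplanes.
\end{corollary}

\begin{proof}
Suppose a crease point lies in a cell $U$ of Theorem~\ref{thm:limit}. Use local analytic coordinates starting with $\phi,\psi$, and write $f_U=\phi^ef_0$, where $f_0$ is nonzero on a dense subset of $\{\phi=0\}$. At all points of that subset, $f_U$ changes sign if and only if $e$ is odd. But membership in $C$ changes across $\{\phi=0\}$ where $\psi>0$ and does not change where $\psi<0$. This is a contradiction.
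\end{proof}

\begin{example}[Two cylinders]\label{ex:cyl}
Consider the convex bodies $C_a=\{x^2+z^2\le1,\ y^2+z^2\le a\}\subset\R^3$, in a window containing them in its interior. The planes $x=\pm y$ show that $C_1$ is piecewise polynomial, so $\omega(C_1)<\infty$. The body $C_2$ has the crease $(\cos t,\sqrt{1+\cos^2t},\sin t)$. This closed analytic curve lies in no plane, so it meets each plane in finitely many points. Hence $\omega(C_2)=\infty$.
\end{example}

A second hidden layer removes the obstruction.

\begin{proposition}\label{prop:two}
Every semialgebraic set $C\subset K$ is a limit in measure of decision regions of logistic networks with two hidden layers of fixed width.
\end{proposition}

\begin{proof}
Up to a null set, $C$ is the preimage of a union of open orthants of $\R^m$ under a map $q=(q_1,\dots,q_m)$ of nonzero polynomials. Fix $\eta>0$. By Theorem~\ref{thm:tree}, a network $G$ on $\R^m$ of width $2^m-1$ has the correct strict sign on the compact set $q(K\cap\{\min_i|q_i|\ge\eta\})$. By Lemma~\ref{lem:rank}, we can replace each $q_i$ in $G\circ q$ by a network of fixed width without changing these signs. Let $\eta\to0$.
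\end{proof}

\section{Complexity and Accuracy}\label{sec:complexity}

In this section $d\ge2$. A convex polytope with $m$ facets is computed by a tree with $m+1$ constant leaves. The next result therefore shows that the bound $M-1$ for trees is optimal up to a factor of about $1+2/d$.

\begin{proposition}\label{prop:generic}
For almost every convex polytope $C\subset\inter K$ with $m$ facets,
\[
\frac{dm-1}{d+2}\le\omega(C)\le m .
\]
For almost every union $C\subset\inter K$ of $R$ balls, each of which contributes an open piece of the boundary,
\[
\frac{(d+1)R-1}{d+2}\le\omega(C)\le(d+2)R-1 .
\]
Here ``almost every'' refers to the facet hyperplanes, or to the centres and radii.
\end{proposition}

\begin{proof}
The upper bounds have been proved. Let $D=dm$ or $D=(d+1)R$ be the number of parameters of the shape. Suppose $\omega(C)\le N$ with $(d+2)N+1<D$, and apply Theorem~\ref{thm:limit} to an approximating sequence $G_n$.

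Choose $D$ short segments with rational endpoints, $d$ for each facet or $d+1$ for each sphere. Each should run from $\inter C$ to $K\setminus C$ and cross $\partial C$ once, with affinely independent crossing points on each facet or sphere. We can also require that each segment meets at most one hyperplane of the arrangement, and that its endpoints lie in cells at points where $f_U\ne0$. Then $\1\{G_n>0\}\to\1_C$ at all but finitely many points of each segment.

Let $\tau(G)\in\R^D$ list the lengths of $\{G>0\}$ on the segments. The limit of $\tau(G_n)$ records the crossing points, and the parameters of $C$ are a smooth function of it. We use three standard facts \cite{Wilkie,vdD}. The real exponential field is o-minimal. In a definable family of subsets of a line, the number of intervals is bounded. Definable maps and closures do not increase dimension. By the first two facts, $\tau$ is a definable function of the $(d+2)N+1$ network parameters. By the third, the closure of its image is null in $\R^D$. There are countably many choices of segments, so the shapes under consideration form a null set.
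\end{proof}

A smooth boundary that is nowhere analytic cannot be drawn at fixed width. Theorem~\ref{thm:tree} nevertheless gives the optimal exponent for such shapes. Let $K=[0,1]^d$ and $s>1$. Let $\mathcal D^s(\Lambda)$ be the class of nonempty sets $C=\{f\ge0\}\subset K$ for which $f$ has H\"older norm $\|f\|_{C^s(\R^d)}\le\Lambda$ and $|f|+|\nabla f|\ge1$ everywhere. Let $N(\varepsilon)$ be the least width that suffices, for every $C$ in this class, to give the correct strict sign at all points of $K$ at distance at least $\varepsilon$ from $\partial C$.

\begin{theorem}\label{thm:smooth}
For sufficiently large $\Lambda$ there are constants $c_1,c_2>0$, depending on $d,s,\Lambda$, such that for all small $\varepsilon$,
\[
c_1\,\frac{\varepsilon^{-(d-1)/s}}{\log(1/\varepsilon)}\ \le\ N(\varepsilon)\ \le\ c_2\,\varepsilon^{-(d-1)/s}.
\]
\end{theorem}

\begin{proof}
\emph{(i) Upper bound.} By the implicit function theorem, $|f|\ge c\dist(\cdot,\partial C)$ on $K$, and $O(h^{1-d})$ dyadic cubes of side $h$ meet $\partial C$. Both bounds are uniform over the class. Subdivide dyadically the cubes that meet $\partial C$, down to side $h$. This gives a tree with $O(h^{1-d})$ leaves. On leaves missing $\partial C$, use the appropriate constant $\pm1$. On the others, use a Taylor polynomial of $f$ of degree $\lceil s\rceil-1$, whose error is $O(h^s)$. If $h$ is a small multiple of $\varepsilon^{1/s}$, the tree agrees with $C$ at distance at least $\varepsilon/2$ from $\partial C$. Apply Theorem~\ref{thm:tree} and Lemma~\ref{lem:rank}(b).

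\emph{(ii) Lower bound.} Fix a smooth $f_0$ with bounded derivatives such that $\{f_0\ge0\}\subset\inter K$ and $|f_0|+|\nabla f_0|\ge2$, and such that $f_0$ is a multiple of $x_d-\frac12$ near the centre of $K$. Let $h=1/Q$ with $Q$ even. The flat piece of the boundary contains $M\asymp h^{1-d}$ points $y_i\in h\mathbb Z^d$. Take a smooth bump $\psi$ supported in the ball of radius $\frac12$, with $\psi(0)=1$. For small $h$ and all choices of signs, the functions
\[
f_0+\sum_i\pm h^s\psi\big((x-y_i)/h\big)
\]
define members of $\mathcal D^s(\Lambda)$. If $h$ is a large multiple of $\varepsilon^{1/s}$, each $y_i$ is at distance at least $\varepsilon$ from their boundaries. So networks of width $N=N(\varepsilon)$ realize all $2^M$ sign patterns on the $y_i$.

We count patterns as in \cite{BW}. The number $G(y_i)\prod_j(1+e^{\ell_j(y_i)})$ is a polynomial in the $W=(d+2)N+1$ quantities $c,\alpha_j,e^{\theta_j},e^{w_{jk}/Q}$, of degree at most $D=W(dQ+1)$. Warren's theorem \cite{Warren} states that $M\ge W$ polynomials of degree at most $D$ in $W$ variables have at most $(4eDM/W)^W$ strict sign patterns. Hence either $W>M$ or $M\le W\log_2(4e(dQ+1)M)$. Both alternatives give the claim.
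\end{proof}

For $s=2$, one hidden layer thus draws every smooth region, convex or not, with the order $\varepsilon^{-(d-1)/2}$ of neurons that the construction in \cite{ChuKuo} spends on a single ball.

\section{Conclusions}\label{sec:conclusion}

We have classified the regions that one logistic hidden layer of fixed width approximates to arbitrary accuracy. Fast neurons build a polyhedral subdivision, while colliding and slow neurons draw analytic boundaries inside its cells. Polyhedral sets, linear decision trees and unions of balls all fit into the finite-sum format of the UAT at a width independent of the accuracy. Among semialgebraic sets, fixed width requires a second layer exactly for those that are not piecewise polynomial.

\paragraph{Limitations.}
The results concern width. The weights in our constructions grow without bound as the accuracy improves, and we make no claim about numerical conditioning or training. When $\omega(C)=\infty$, the compactness argument gives no rate at which the width must grow. The bounds for unions of balls differ by a factor of about $d$, and those of Theorem~\ref{thm:smooth} by a logarithm. The proofs cover the logistic function and hence $\tanh$, but not arbitrary sigmoids.

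\paragraph{Future Works.}
Three questions remain open here: (i) the growth rate of the width for the body $C_2$ of Example~\ref{ex:cyl}; (ii) the smallest weights compatible with Theorem~\ref{thm:tree}; and (iii) the analogue of Theorem~\ref{thm:classification} for two or more hidden layers, where Proposition~\ref{prop:two} shows that curved walls must appear.

\end{document}
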